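\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\wt}[1]{\widetilde{#1}}
\newcommand{\Stab}{\mathrm{Stab}}
\newcommand{\Inv}{\mathrm{Inv}}
\newcommand{\Equiv}{\mathrm{Equiv}}

\title{One Value per Orbit: A Short Proof of the Decomposition\\ of Equivariant Maps into Invariant Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Sannai, Takai and Cordonnier that $G$-equivariant maps between function spaces correspond to families of maps invariant under stabilizer subgroups. We show that both objects amount to the same data: one value for each orbit of pairs made of an input and an output position. The inverse of the correspondence can then be read off, so it does not have to be constructed and checked. The proof covers the whole statement, for arbitrary groups and sets, and its only group-theoretic ingredient is that orbits form a partition. As an application, we recover the transfer of universal approximation from invariant to equivariant models.
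\end{abstract}

\section{Introduction}

Many learning problems come with a group of symmetries, such as the shifts of an image or the reorderings of a point cloud. A model can respect such a group in two ways. It is \emph{invariant} if its output ignores the transformation, as a class label does. It is \emph{equivariant} if its output follows the transformation, as a segmentation mask does.

The main theorem of \citet[Theorem~1]{stc24} reduces the second notion to the first. An equivariant map is determined by one output coordinate in each orbit of output positions. Moreover, each of these coordinates can be any map that is invariant under the stabilizer of its position. The existing proofs of this result and of its relatives define a map by a formula that involves a choice of group element. They then verify that the choice is harmless and that the map has the required properties.

In this paper, we avoid these verifications. We view an equivariant map as a table of values indexed by inputs and output positions, and the family of invariant maps as a part of that table. A single partition of the table describes the constraints on both, and the theorem follows at once.

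\subsection{Contributions}
\begin{itemize}
\item We prove the decomposition theorem (Theorem~\ref{thm:main}), including the formula for the inverse and the linearity statement, from three direct observations. We use no cosets, no orbit-stabilizer theorem and no reduction to transitive actions.
\item We compare the argument step by step with the earlier ones (Remarks~\ref{rem:compare} and~\ref{rem:where}), and we deduce the approximation theorem of \citet{stc24} from the same observations (Corollary~\ref{cor:approx}).
\end{itemize}

\subsection{Related work}

\paragraph{Reduction to stabilizers.}
For finite permutation groups, the decomposition appears in \citet[Proposition~3.1]{stc19}, and again in \citet[Appendix~C]{pacini25}. Both works use coset representatives. As \citet{stc24} point out, the result is related to Frobenius reciprocity. The version of this principle for $G$-sets is classical \citep[Chapter~I]{may96}, and \citet[Theorem~1]{cornish24} gives a brief direct proof of it. The work closest to ours is that of \citet[Lemma~2.1 and Theorem~2.2]{garcia26}. For a transitive $G$-set $M$ with stabilizer $H$, they construct a bijection $(Z\times M)/G\to Z/H$ and use it to transfer invariant functions.

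\paragraph{Orbits of pairs.}
We borrow two known ideas. The first is parameter sharing: a matrix is equivariant for permutation actions exactly when it is constant on the orbits of index pairs \citep{ravanbakhsh17,maron19}. We apply this to the table of values of a nonlinear map. The second is to intersect an orbit of pairs with a slice, as in the classical correspondence between orbitals and suborbits \citep[Section~3.2]{dixon96}. For a transitive action, this intersection gives the bijection of \citet{garcia26}. Our contribution is only the arrangement of these ideas into a proof that needs no auxiliary map and treats all orbits together. We have not seen the theorem proved in this way, although so elementary an argument may be folklore.

\section{Preliminaries}

In this section, we fix the notation. Let $G$ be a group. A $G$-set is a set $Z$ with a left action of $G$. A point $z\in Z$ has the orbit $O_z=\{\sigma\cdot z\mid\sigma\in G\}$ and the stabilizer $\Stab_G(z)=\{\sigma\in G\mid\sigma\cdot z=z\}$. The orbits form a partition of $Z$, because $z\in O_z$ and because $G\sigma=G$ gives $O_{\sigma\cdot z}=O_z$.

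If $X$ is a $G$-set and $V$ is a set, then $G$ acts on the set $V^X$ of maps $f\colon X\to V$ by
\[
(\sigma\cdot f)(x)=f(\sigma^{-1}\cdot x).
\]
On a product of two $G$-sets, $G$ acts by $\sigma\cdot(z,z')=(\sigma\cdot z,\sigma\cdot z')$.

\begin{defn}
Let $X,Y$ be $G$-sets, $V,W$ be sets, and $H$ be a subgroup of $G$. The sets of $H$-invariant and of $G$-equivariant maps are
\begin{align*}
\Inv_H(V^X,W)&=\{\wt F\colon V^X\to W\mid \wt F(\sigma\cdot f)=\wt F(f)\text{ for all }\sigma\in H,\ f\in V^X\},\\
\Equiv_G(V^X,W^Y)&=\{F\colon V^X\to W^Y\mid F(\sigma\cdot f)=\sigma\cdot F(f)\text{ for all }\sigma\in G,\ f\in V^X\}.
\end{align*}
\end{defn}

\section{Invariant-equivariant relation and universal approximation}

\subsection{Warm-up example with $S_3$}

Take $G=S_3$, $X=Y=\{1,2,3\}$ and $V=\{0,1\}$. The orbit of a pair $(f,y)$ is described by the bit $f(y)$ and by the number of ones among the two other bits. There are six orbits, and the values $F(f)(y)$ of a general equivariant map form the following table, where $a_k,b_k\in W$ are arbitrary:
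\[
\begin{array}{c|cccccccc}
f&000&100&010&001&110&101&011&111\\\hline
y=1&a_0&b_0&a_1&a_1&b_1&b_1&a_2&b_2\\
y=2&a_0&a_1&b_0&a_1&b_1&a_2&b_1&b_2\\
y=3&a_0&a_1&a_1&b_0&a_2&b_1&b_1&b_2
\end{array}
\]
All six symbols occur in the first row. The repetitions within that row say precisely that it is unchanged when the last two bits are swapped, that is, that it is $\Stab_{S_3}(1)$-invariant. An equivariant table and an invariant first row are therefore the same six values. The general proof works in the same way.

\subsection{Invariant-equivariant relation}

\begin{theorem}[{\citealp[Theorem~1]{stc24}}]\label{thm:main}
Let a group $G$ act on sets $X$ and $Y$, and let $V,W$ be sets. Index the orbits of $Y$ by a set $I$, let $y_i$ be a point of the $i$-th orbit, and put $H_i=\Stab_G(y_i)$. Then $\Phi(F)=(F(\cdot)(y_i))_{i\in I}$ defines a bijection
\begin{equation}\label{eq:phi}
\Phi\colon\Equiv_G(V^X,W^Y)\longrightarrow\prod_{i\in I}\Inv_{H_i}(V^X,W),
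\end{equation}
whose inverse $\Psi$ is given by
\begin{equation}\label{eq:psi}
\Psi\big((\wt F_j)_{j\in I}\big)(f)(y)=\wt F_i(\sigma\cdot f)\qquad\text{whenever }\sigma\cdot y=y_i.
\end{equation}
When $V$ and $W$ are real vector spaces, so are $V^X$, $W^Y$ and both sides of~\eqref{eq:phi}, and $\Phi$ and $\Psi$ are linear.
\end{theorem}

\begin{proof}
Put $P=V^X\times Y$ and $S=V^X\times\{y_i\mid i\in I\}\subset P$. We regard a map $F\colon V^X\to W^Y$ as the function $(f,y)\mapsto F(f)(y)$ on $P$, and a family of maps $\wt F_i\colon V^X\to W$ as the function $(f,y_i)\mapsto\wt F_i(f)$ on $S$. Then $\Phi$ is restriction to $S$. Let $O$ range over the $G$-orbits of $P$.
\begin{enumerate}
\item[(a)] \emph{$F$ is equivariant if and only if it is constant on every $O$.} Indeed, the identity $F(\sigma\cdot f)=\sigma\cdot F(f)$, evaluated at an arbitrary point $\sigma\cdot y$ of $Y$, reads $F(\sigma\cdot f)(\sigma\cdot y)=F(f)(y)$.

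\item[(b)] \emph{Each $\wt F_i$ is $H_i$-invariant if and only if the family is constant on every $O\cap S$.} Indeed, $\sigma\cdot y_i$ is one of the $y_j$ only if it equals $y_i$. So the points of $S$ in the orbit of $(f,y_i)$ are exactly the $(\sigma\cdot f,y_i)$ with $\sigma\in H_i$.

\item[(c)] \emph{No $O\cap S$ is empty.} Indeed, every $y$ satisfies $\sigma\cdot y=y_i$ for some $\sigma$ and $i$, and then the orbit of $(f,y)$ contains $(\sigma\cdot f,y_i)$.
\end{enumerate}
Thus an element of either side of~\eqref{eq:phi} is a free choice of one value in $W$ for each orbit $O$, and restriction keeps these values. Hence $\Phi$ is well defined and bijective. Formula~\eqref{eq:psi} holds because $(f,y)$ and $(\sigma\cdot f,y_i)$ lie in the same orbit.

Finally, the maps from a set to a vector space form a vector space under pointwise operations, and the constancy conditions in (a) and (b) define subspaces. The restriction $\Phi$ is linear, and hence so is its inverse.
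\end{proof}

\begin{remark}[Comparison with earlier proofs]\label{rem:compare}
We compare complete arguments, including the proofs of the lemmas that they use.
\begin{enumerate}
\item[(i)] \citet{stc24} take \eqref{eq:psi} as a definition and make five verifications. They check that $\Phi(F)$ is invariant, that \eqref{eq:psi} does not depend on $\sigma$, that it defines an equivariant map, and that each of $\Psi\circ\Phi$ and $\Phi\circ\Psi$ is the identity.

\item[(ii)] One can exchange the arguments of $F$ and view it as an equivariant map defined on $Y$. The theorem then follows from the textbook rule that such a map is freely prescribed by an $H_i$-fixed image for each $y_i$. This rule carries the whole content of the theorem, and its usual proof repeats the verifications in (i).

\item[(iii)] \citet[Appendix~C]{cornish24} defines an extension to $G/H\times Z$ by a formula. He checks independence of the coset representative, injectivity and surjectivity. His result allows a nontrivial action on the target. To deduce Theorem~\ref{thm:main} from it, one still needs (a), the splitting of $Y$ into orbits, and the isomorphisms $O_{y_i}\simeq G/H_i$.

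\item[(iv)] \citet[Appendix~C.1]{garcia26} define maps in both directions between two orbit spaces. They prove that both are well defined and compute both composites. To deduce Theorem~\ref{thm:main}, one then passes from orbits to functions, and again needs (a) and the splitting of $Y$.
\end{enumerate}
In the proof above, (a) only rewrites a definition, and (b) and (c) replace all the other verifications.
\end{remark}

\begin{remark}[Why the verifications disappear]\label{rem:where}
Values are attached to orbits from the start, so they cannot depend on a choice of $\sigma$, and the map that they define is automatically equivariant. Both sides are described by the same set of orbits, so there is no second orbit space to compare it with. Group elements are multiplied only in showing that orbits form a partition, a fact that the statement of the theorem already presupposes.
\end{remark}

\subsection{Construction of universal approximators}

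The proof uses nothing about $V^X$ except that it is a $G$-set. Theorem~\ref{thm:main} therefore holds with any $G$-set $K$ in place of $V^X$, for instance a $G$-stable subset of $V^X$. In this setting, $\Phi$ preserves approximation errors.

\begin{corollary}\label{cor:approx}
If $W$ is a normed space and $F,F'\in\Equiv_G(K,W^Y)$, then, in $[0,\infty]$,
\[
\sup_{f\in K}\,\sup_{y\in Y}\|F(f)(y)-F'(f)(y)\|=\sup_{i\in I}\,\sup_{f\in K}\|F(f)(y_i)-F'(f)(y_i)\|.
\]
\end{corollary}

\begin{proof}
By (a), the function $(f,y)\mapsto\|F(f)(y)-F'(f)(y)\|$ is constant on orbits. By (c), it takes all of its values on $K\times\{y_i\mid i\in I\}$.
\end{proof}

Now let $K$ carry a topology, and suppose that a class $\mathcal H_i\subset\Inv_{H_i}(K,W)$ uniformly approximates every continuous $H_i$-invariant map, for each $i\in I$. Let $F$ be equivariant and continuous for the supremum distance on $W^Y$. Each $F(\cdot)(y_i)$ is then continuous, so it lies within any given $\varepsilon>0$ of some $N_i\in\mathcal H_i$. By Corollary~\ref{cor:approx}, $\Psi((N_i)_{i\in I})$ lies within $\varepsilon$ of $F$. This recovers \citet[Theorem~2]{stc24}.

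\section{Conclusion}

We proved the decomposition theorem of \citet{stc24} in full by describing both of its sides as one value per orbit of $V^X\times Y$. The bijection, the formula for its inverse, its linearity and the preservation of approximation errors all follow from this description.

\begin{thebibliography}{9}

\bibitem[Cornish(2024)]{cornish24}
R.~Cornish. Neural network symmetrisation in concrete settings. arXiv:2412.09469, 2024.

\bibitem[Dixon and Mortimer(1996)]{dixon96}
J.~D. Dixon and B.~Mortimer. \emph{Permutation Groups}. Graduate Texts in Mathematics 163, Springer, 1996.

\bibitem[Garc\'ia-Castellanos et~al.(2026)]{garcia26}
A.~Garc\'ia-Castellanos, G.~Bellaard, R.~Duits, D.~M. Pelt, and E.~J. Bekkers. Generalized reduction to the isotropy for flexible equivariant neural fields. arXiv:2603.08758, 2026.

\bibitem[Maron et~al.(2019)]{maron19}
H.~Maron, H.~Ben-Hamu, N.~Shamir, and Y.~Lipman. Invariant and equivariant graph networks. In \emph{International Conference on Learning Representations}, 2019. arXiv:1812.09902.

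\bibitem[May(1996)]{may96}
J.~P. May. \emph{Equivariant Homotopy and Cohomology Theory}. CBMS Regional Conference Series in Mathematics 91, American Mathematical Society, 1996.

\bibitem[Pacini et~al.(2025)]{pacini25}
M.~Pacini, M.~Petrache, B.~Lepri, S.~Trivedi, and R.~Walters. On universality of deep equivariant networks. arXiv:2510.15814, 2025.

\bibitem[Ravanbakhsh et~al.(2017)]{ravanbakhsh17}
S.~Ravanbakhsh, J.~Schneider, and B.~P\'oczos. Equivariance through parameter-sharing. In \emph{International Conference on Machine Learning}, 2017. arXiv:1702.08389.

\bibitem[Sannai et~al.(2019)]{stc19}
A.~Sannai, Y.~Takai, and M.~Cordonnier. Universal approximations of permutation invariant/equivariant functions by deep neural networks. arXiv:1903.01939, 2019.

\bibitem[Sannai et~al.(2024)]{stc24}
A.~Sannai, Y.~Takai, and M.~Cordonnier. Decomposition of equivariant maps via invariant maps: Application to universal approximation under symmetry. \emph{Transactions on Machine Learning Research}, 2024. arXiv:2409.16922.

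\end{thebibliography}

\end{document}
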